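# A COMPLETE CALCULUS FOR SYMBOLIC PROBABILISTIC INFERENCE

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Inference on an influence diagram can be carried out before any number has been assessed. A conditional expectation multiplies tables and sums out a variable, Bayes' Theorem divides, and a sequence of such steps leaves a formula in the tables. Shachter [1985] closes by proposing this symbolic use of the diagram, to learn which tables and which steps an analytical result requires. Different sequences of steps can leave very different formulas, with quotients inside sums inside quotients. A solution procedure produces one of them. It does not tell us whether a formula obtained elsewhere is correct, or whether a shorter one exists.

This paper answers both questions for all formulas built from products, quotients and summations, with no bound on their nesting or on the sample spaces. We prove that five elementary rules generate every valid identity, and that each formula has a unique normal form. Equality of formulas is therefore decidable. It is polynomially equivalent to graph isomorphism, and so can be decided in quasipolynomial time. The normal form yields a shortest equivalent formula and the exact set of tables on which the result depends. In particular, any such formula proposed for a causal effect can be verified or refuted from the diagram alone.

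The closest earlier results concern formulas without division. There, equality reduces to isomorphism by the linear independence of homomorphism numbers (Lovász [1967, 2012]). Versions of this fact appear in Chaudhuri and Vardi [1993] and in the complete sum-product rules of Wang et al. [2020], and Fritz and Liang [2023] describe the corresponding free calculus of Markov kernels. Piedeleu et al. [2025] axiomatize conditioning for Boolean programs with numerical probabilities. Probabilistic languages with summation are decidable when the sample spaces are fixed (van der Zander et al. [2023]), while a richer language with unrestricted ranges is undecidable (Ibeling et al. [2024]). In causal inference, the algorithms of Shpitser and Pearl [2006] and Huang and Valtorta [2006] find a formula whenever one exists, and Tikka and Karvanen [2017] simplify formulas of a restricted shape. Checking a given formula has recently drawn attention in its own right; see the discussion in *Validating Identifying Functionals* [2026]. We know of no earlier decision procedure or finite complete set of rules that allows both nested division and arbitrary sample spaces. Our proof borrows Lovász's argument, and the idea of Magnus [1935] that inverses can be studied by expanding around 1.

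Section 2 defines formulas, and Section 3 poses the problem and lists the rules. Section 4 reduces formulas to normal form. Section 5 expands them as power series, which Section 6 uses to prove that distinct normal forms are independent. The decision procedure is in Section 7 and the shortest formula in Section 8. Section 9 summarizes the results and their limits.

## 2. BASIC FRAMEWORK

Consider an influence diagram in which node $i$ has direct predecessors $C(i)$ and conditional distribution $\pi_i$. A formula may need several copies of one random variable, so we allow infinitely many variables for each node, and call that node their *sort*. There are finitely many *table symbols*, each with a nonempty list of distinct sorts. An *entry* is a table symbol applied to variables of those sorts. *Formulas* are built from 1 and the entries by the operations

$$FG,\qquad F^{-1},\qquad \textstyle\sum_x F .$$

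For a set of variables $Z$, the symbol $\sum_Z$ abbreviates $|Z|$ summations. The *support* $\operatorname{supp}F$ is the set of free variables of $F$. The *size* $\|F\|$ is the number of its entries and summation signs, with powers written out.

An *interpretation* assigns a nonempty finite sample space to each sort and a strictly positive array to each table symbol. Two formulas are *equivalent* if they agree in every interpretation, at all values of their free variables.

A *diagram formula* uses the symbols $\pi_i$, with sorts $i$ and $C(i)$. For these formulas we admit only interpretations in which each $\pi_i$ sums to one over its first argument. This constraint is easily removed. Let $F^h$ be obtained from $F$ by the substitution

$$\pi_i(x\mid c)\ \longmapsto\ h_i(x,c)\Big(\sum_{x'}h_i(x',c)\Big)^{-1},$$

where $h_i$ is unconstrained. Diagram formulas $F$ and $G$ are equivalent exactly when $F^h$ and $G^h$ are.

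## 3. SYMBOLIC INFERENCE

Every table produced by arc reversals and node removals is a diagram formula. So is every probability $P\{x_J\mid x_K\}$, since it is a quotient of two sums of $\prod_i\pi_i$. Omitting the factors for a set of nodes $I$, and holding $x_I$ fixed, gives the interventional probability $P\{x_J\mid \mathrm{do}(x_I),x_K\}$. Such probabilities may therefore be used as abbreviations inside formulas.

The problem is to decide when two formulas are equivalent. The following rules are clearly sound. Each may be applied to any subformula, in either direction.

1. Product, inverse and 1 obey the laws of a commutative group.
2. A bound variable may be renamed, avoiding capture.
3. $\sum_x\sum_yF=\sum_y\sum_xF$.
4. $\sum_x(FG)=F\sum_xG$ when $x\notin\operatorname{supp}F$.
5. For diagram formulas, $\sum_x\pi_i(x\mid c)=1$.

We will show that no other rule is needed. Sections 4 to 6 deal with unconstrained tables and Rules 1–4.

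## 4. TRANSFORMATIONS

A collection of sets *connects* $Z$ if, however $Z$ is split into two nonempty parts, some set in the collection meets both.

Blocks and atoms are defined together by recursion. A *block* is a formula

$$\sum_Z W\,b_1^{-1}\cdots b_r^{-1},\tag{1}$$

where $W$ is a product of nonzero integer powers of distinct entries, and the $b_j$ are atoms, possibly repeated. The members of $Z$ are its *outer variables* and the $b_j$ are its *denominators*. The denominators and the entries of $W$ are its *factors*. For nonempty $U\subseteq Z$, the *piece at $U$* is the sum over $U$ of the product of those factors, with their exponents, whose supports meet $U$. We identify blocks that differ only in the order of factors or summations, or in the names of bound variables, at any level.

A block is an *atom* if

- $Z$ is nonempty, every factor's support meets $Z$, and these supports connect $Z$;
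- no piece is identical to a denominator.

A *normal form* is a product of nonzero integer powers of distinct entries and atoms, which we again call its factors. The empty product is 1.

**Proposition. Reduction.**
Rules 1–4 transform every formula into a normal form, without increasing its size or support.

**Proof:**
Work outward from the entries. For products and inverses, collect exponents. For $\sum_ZG$, with $G$ in normal form, take three steps.

*Open.* Write out the powers of the atoms. Rename the outer variables of every atom with positive exponent, and move their summations to the front. This gives a block.

*Cancel.* While some piece is identical to a denominator, delete both. This is justified by moving the summations of the piece inward.

*Split.* Move outside every factor that contains no outer variable, and separate the remaining sum into connected parts. Each part is an atom. Collect exponents. □

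After the substitution of Section 2, the removal of a barren node is an instance of the cancellation step.

We now order the atoms. Each atom receives a *class*, which is a finite sequence of positive integers. Sequences are compared first by length and then lexicographically, so they are well ordered.

If an atom has no denominators, its *base* is the empty sequence and all its outer variables are *leading*. Otherwise its base is the largest class of a denominator, and an outer variable is leading if it lies in the support of a denominator of that class. The class of the atom is its base followed by the number of leading variables. An atom thus has a larger class than each of its denominators.

**Lemma. Opened Form.**
Let the atom $a$ have support $Y$, base $\lambda$ and leading variables $L$. Then $a=\sum_LM_a$ for a normal form $M_a$ with these properties.

(i) The supports of its factors each meet $L$. Together they connect $L$ and cover $Y$.

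(ii) Its atoms have base below $\lambda$ and size at most $\|a\|-|L|$. Those with negative exponent have class at most $\lambda$.

(iii) If $\lambda$ is nonempty, the supports of its atoms of class $\lambda$ with negative exponent cover $L$.

(iv) $M_a$ and $L$ determine $a$.

**Proof:**
The outer variables outside $L$ fall into connected parts. The piece at each part is an atom, and its denominators have class below $\lambda$ because its outer variables are not leading. Let $M_a$ be the product of these pieces and the remaining factors of $a$. No piece is identical to a denominator, so nothing cancels. This gives (iii) and (iv). Properties (i) and (ii) follow from the definitions of atom and class. □

To *erase* a free variable is to replace every entry containing it by 1.

**Lemma. Erasure.**
Erase a free variable from an atom $b$. The result has a normal form in which every atom has class and size at most those of $b$.

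**Proof:**
Sizes do not increase under erasure or reduction. For classes, use induction on size. Write $b$ as in (1), with base $\lambda$ and leading variables $L$. If there are no denominators, the sum merely splits into parts with at most $|L|$ variables each.

Otherwise, replace each erased $b_j$ by the normal form given by induction, and reduce the outer sum. All atoms in these normal forms have class at most $\lambda$, and their denominators have class below $\lambda$. After the opening step, therefore, every denominator has class at most $\lambda$. One of class exactly $\lambda$ comes from some $b_j$ of class $\lambda$, and its support lies in $\operatorname{supp}b_j$. Its free outer variables thus lie in $L$.

Each atom in the result is consequently a denominator that was moved outside, or has base below $\lambda$, or has base $\lambda$ and at most $|L|$ leading variables. □

## 5. EXPANSION IN GRAPHS

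Fix a finite set of variables, called *labels*. A *graph* has the labels as vertices, together with finitely many *inner vertices*, each of which has a sort. It has a finite multiset of *edges*, each a table symbol applied to vertices of the proper sorts. Graphs are identified up to renaming of inner vertices. The *support* of a graph is the set of labels that lie on its edges.

Graphs are multiplied by gluing along the labels. A graph is *connected* in either of two cases:

- it is a single edge on labels and has no inner vertices;
- it has inner vertices, its edges connect them, and every edge contains one.

Every graph is uniquely a product of connected graphs, its *components*. The formal real linear combinations of graphs, possibly infinite, therefore form a power series ring whose indeterminates are the connected graphs. This ring is an integral domain. A connected graph *occurs* in a series if it is a component of some graph with nonzero coefficient.

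For a label $x$, let $\varepsilon_x$ delete from a series every graph with an edge at $x$, and let $\iota_x$ turn $x$ into an inner vertex. The *expansion* $[F]$ of a formula is defined by $[1]=1$ and

$$[\text{entry}]=1+\text{edge},\qquad [FG]=[F][G],\qquad [F^{-1}]=[F]^{-1},$$

$$\Big[\sum_xF\Big]=(\varepsilon_x+\iota_x)[F].$$

Every expansion has constant term 1, so the inverses exist. We extend the notation to linear combinations of formulas.

The operators $\varepsilon_x+\iota_x$ commute with each other, and each is linear over the series that do not involve its variable. Hence Rules 1–4 preserve expansions. Erasing $u$ from $F$ applies $\varepsilon_u$ to $[F]$. A graph occurring in $[F]$ has support contained in $\operatorname{supp}F$. If $F$ is an atom, then every edge in $[F]$ contains an inner vertex.

**Proposition. Expansion.**
If a real linear combination $\sum_jc_jF_j$ of formulas vanishes in every interpretation, then $\sum_jc_j[F_j]=0$.

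**Proof:**
Take a finite set $V$ of points with sorts, including a separate point for each label. Give each point $v$ a positive rational weight $w_v$, and give each possible edge on $V$ a number $\eta>-1$. For an integer $n>0$ that clears the denominators of the weights, let each sample space consist of $n$ blank points and $nw_v$ copies of each point $v$ of that sort. A table has value 1 if some argument is blank, and the corresponding value $1+\eta$ otherwise. Set each label to a copy of its point.

Every summation now has the form

$$n\Big(f(\text{blank})+\sum_vw_vf(v)\Big).$$

So $F_j$ has value $n^{d_j}f_j(w,\eta)$, where $d_j$ is an integer and $f_j$ is a rational function with value 1 at the origin. The combination vanishes for infinitely many $n$, so the coefficient of each power of $n$ vanishes. Adding these coefficients gives $\sum_jc_jf_j=0$, first for rational weights and then identically.

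By induction on formulas, the Taylor series of $f_j$ is obtained from $[F_j]$ as follows. Replace each graph by the sum, over sort-preserving maps of its inner vertices into $V$, of the product of the vertex weights and edge numbers.

Given a graph $\Gamma$, take $V$ to be its vertex set. Consider the monomial containing each inner weight once and each edge number with its multiplicity in $\Gamma$. Only graphs isomorphic to $\Gamma$ produce it, and they do so a positive number of times. The coefficient of $\Gamma$ in $\sum_jc_j[F_j]$ is therefore zero. □

For the next two lemmas, fix a class $\lambda$ and an integer $s$. Let $\mathcal C$ be the set of atoms with class below $\lambda$ and size at most $s$. It is closed under taking denominators and under one-to-one renaming of free variables. A normal form is *regular* if its atoms with negative exponent, and the denominators of all its atoms, lie in $\mathcal C$.

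Write $\partial_g$ for the partial derivative with respect to a connected graph $g$.

**Lemma. Derivatives.**
Let $F$ be a regular normal form and let $g$ be a connected graph with inner vertices. Then $\partial_g[F]$ is the expansion of a linear combination of regular normal forms with supports in $\operatorname{supp}F$.

**Proof:**
Let $\mathcal A$ be the linear span of the expansions of regular normal forms. It is closed under products. It is closed under $\varepsilon_x+\iota_x$, since reduction creates no new denominators.

It is also closed under $\varepsilon_u$. By the Erasure Lemma, this maps members of $\mathcal C$ and their inverses into $\mathcal A$. Any other atom of a regular form is a sum of a product of entries and such inverses, so it too is mapped into $\mathcal A$.

For a new label $u$, let $D_u$ send a graph to the sum of the graphs obtained by giving the label $u$ to one inner vertex of the same sort. This is a derivation. It annihilates expansions of entries, and

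$$D_u\Big[\sum_xG\Big]=(\varepsilon_x+\iota_x)D_u[G]+[G|_{x=u}],$$

where the last term is present only if $x$ and $u$ have the same sort. Also $D_u[b^{-1}]=-[b^{-2}]\,D_u[b]$. Induction on the size of atoms shows that $D_u$ preserves $\mathcal A$.

We may assume $\operatorname{supp}g\subseteq\operatorname{supp}F$, since otherwise $\partial_g[F]=0$. Name the inner vertices of $g$ by a set $U$ of new labels, and apply $\prod_{u\in U}D_u$ to $[F]$. Keep those graphs whose edges meeting $U$ are exactly the edges of $g$, and delete these edges. The outcome is $\partial_g[F]$ multiplied by the number of automorphisms of $g$.

On the expansion of a normal form, this selection has a simple effect. It applies $\prod_{u\in U}\varepsilon_u$ to the atoms, because all their edges contain inner vertices. It replaces the product of the entries meeting $U$ by one of its Taylor coefficients. The outcome thus lies in $\mathcal A$, and no label outside $\operatorname{supp}F$ remains. □

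Next let $\mathcal D$ be a family of connected graphs with inner vertices, closed under renaming of labels. Let $t$ be a set of vertices of a graph, labeled or inner. A *copy at $t$* is a set $U$ of inner vertices, disjoint from $t$, such that $U$ and the edges meeting it form a member of $\mathcal D$ with support $t$, when the vertices of $t$ are regarded as labels.

**Lemma. Copies.**
Suppose that no member of $\mathcal D$ occurs in the expansion of a member of $\mathcal C$. If all denominators of an atom $p$ lie in $\mathcal C$, then every graph in $[p]$ has at most $\|p\|$ disjoint copies at any set $t$.

**Proof:**
Use induction on size, and write $p$ as in (1). A graph in $[p]$ arises from a graph $\nu$ in $[W\prod_jb_j^{-1}]$ by turning some members of $Z$ into inner vertices. Each component of $\nu$ with inner vertices occurs in some $[b_j]$. At most $|Z|$ disjoint copies meet $Z$. Consider the other copies.

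If $t$ consists of labels of $\nu$, such a copy is a whole component of $\nu$. A member of $\mathcal D$ would then occur in some $[b_j]$, which is excluded.

If $t$ contains an inner vertex $v$ of $\nu$, all these copies lie in the component containing $v$. That component occurs in some $[b_j]$, so by induction there are at most $\|b_j\|$ of them. Finally, $|Z|+\|b_j\|\le\|p\|$. □

## 6. INDEPENDENCE OF ATOMS

The proof rests on a difference between numerators and denominators. A sum in a numerator contributes a bounded number of copies of a suitable graph. In a denominator it contributes arbitrarily many, through the geometric series. Vertices that carry many copies therefore reveal the leading variables, whatever order of summation was used.

**Theorem. Separation.**
Let $a_1,\dots,a_n$ be distinct atoms with the same class $\kappa$ and the same support $Y$, where $n\ge1$. Let $c_1,\dots,c_n$ be nonzero reals and let $s$ be an integer. There is a connected graph $g$, with inner vertices and with support $Y$, such that

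(a) $g$ has nonzero coefficient in $\sum_ic_i[a_i]$;

(b) $g$ occurs in the expansion of no atom with class below $\kappa$ and size at most $s$.

The proof is by induction on $\kappa$. We first put the induction hypothesis into a usable form.

**Lemma. Coordinates.**
Let $p_1,\dots,p_r$ be distinct entries and atoms, and suppose that the Separation Theorem holds for the classes of these atoms. There are distinct connected graphs $\gamma_j$ with $\operatorname{supp}\gamma_j=\operatorname{supp}p_j$ and the following property. When all other connected graphs are set to zero, the series $u_j=[p_j]-1$ form an invertible formal change of coordinates. In the inverse, $\gamma_j$ depends only on those $u_l$ with $\operatorname{supp}p_l\subseteq\operatorname{supp}p_j$.

In particular, after this specialization, every nonzero Laurent polynomial in the $p_j$ has a nonzero expansion.

**Proof:**
Fix a support $t$. For each $p_j$ with support $t$, take the vector of coefficients in $[p_j]$ of the connected graphs with support $t$. These vectors are linearly independent. Indeed, if a combination involves atoms, apply the theorem to those of the highest class present, with $s$ large. The resulting graph occurs in neither the entries nor the other atoms. A nontrivial combination of entries alone is nonzero because their edges are distinct.

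For each $t$, choose graphs that give a nonsingular square matrix of coefficients. Since $[p_j]$ involves only graphs with support in $\operatorname{supp}p_j$, the Jacobian at the origin is block triangular and nonsingular. The same holds for the subsystem with supports contained in any given set. Apply the formal inverse function theorem to the system and to these subsystems. □

**Proof of the Separation Theorem:**
Let $\kappa$ consist of the base $\lambda$ followed by $m$. Increase $s$, if necessary, so that $\|a_i\|\le s$ for all $i$, and define $\mathcal C$ as in Section 5. Every atom with base below $\lambda$ has class below $\kappa$, so the Coordinates Lemma applies to all such atoms.

*Step 1. Expose the leading variables.* Let $L$ be the set of leading variables of $a_1$, so that $|L|=m$. Put

$$\Phi=\sum_ic_i\sum_\sigma\sigma M_{a_i},$$

where $\sigma$ runs over the sort-preserving bijections from the leading variables of $a_i$ onto $L$. By part (iv) of the Opened Form Lemma, different $i$ contribute different normal forms. Thus $\Phi$ is a Laurent polynomial in entries and atoms, in which $M_{a_1}$ has nonzero coefficient.

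Let $Q$ be the set of atoms of class $\lambda$ that have a negative exponent somewhere in $\Phi$. Among those with negative exponent in $M_{a_1}$, choose one for each support that is maximal under inclusion, and call the chosen set $T$. If $\lambda$ is empty, so are $Q$ and $T$. Otherwise the supports of $T$ are pairwise incomparable, each meets $L$, and together they cover $L$.

By induction, each $q\in T$ has a connected graph $g_q$ with inner vertices and the same support, which has nonzero coefficient in $[q]$ and occurs in no member of $\mathcal C$. Let $\mathcal D$ consist of these graphs and their renamings.

Call a product of entries and atoms, or of connected graphs, *spanning* if the supports of its factors, together with those of $T$, connect $L$ and cover $Y$. Every monomial of $\Phi$ is spanning.

*Step 2. Differentiate.* Let $\omega$ set to zero every connected graph whose support misses $L$. It sends the expansion of an entry or atom whose support misses $L$ to 1.

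Let $\Lambda$ be the ring of Laurent polynomials in the entries, and the atoms with base below $\lambda$, whose supports lie in $Y\cup L$ and meet $L$. By the Coordinates Lemma, $F\mapsto\omega[F]$ is injective on $\Lambda$. We identify $\Lambda$ with its image. Let $R\subseteq\Lambda$ be the span of the regular normal forms in $\Lambda$. Then $\Phi\in R[Q^{-1}]$. The members of $Q$ lie in $R$ and have no negative exponents there.

For $q\in T$, write $\partial_q$ for $\partial_{g_q}$. It commutes with $\omega$. By the Derivatives Lemma it preserves $R$, and hence also

$$R'=R[(Q\setminus T)^{-1}].$$

Because supports are incomparable, $\partial_qq'=0$ for $q'\in T\setminus\{q\}$. The element $\beta_q=\partial_qq$ involves only factors with support in $\operatorname{supp}q$, and so involves no other member of $T$.

We claim that $q$ does not divide $\beta_q$ in $R$. Every element of $R$ is a polynomial in $g_q$, with series in the other connected graphs as coefficients. This holds because $g_q$ does not occur in entries or in members of $\mathcal C$, while the Copies Lemma bounds its degree in the remaining atoms. The element $q$ has some degree $d\ge1$ in $g_q$, and $\beta_q$ is nonzero of degree $d-1$. The claim follows. Thus $\bar\beta_q$, obtained from the Laurent polynomial $\beta_q$ by setting $q=0$, is nonzero.

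Now write

$$\Phi=\sum_{k\in\mathbb Z^T}\Phi_k\prod_{q\in T}q^{-k_q},$$

with each $\Phi_k\in R'$ free of the members of $T$. Consider the vectors $k$ with $\Phi_k\neq0$ and every $k_q\ge1$. The monomial $M_{a_1}$ supplies one. Choose one that is maximal in the coordinatewise order, and put

$$\Psi=\Big(\prod_{q\in T}\partial_q^{\,s+1}\Big)\Phi .$$

An application of $\partial_q$ raises the order of a pole at $q$ by at most one. It creates no pole at $q$ where there was none, and raises no pole at another member of $T$. By maximality, only the chosen $k$ contributes to the coefficient of $\prod_qq^{-(k_q+s+1)}$ in $\Psi$. That coefficient is a nonzero constant times

$$\Phi_k\prod_{q\in T}\bar\beta_q^{\,s+1}.\tag{2}$$

Call a factor *local* if its support lies within the support of a member of $T$. Local factors have no effect on whether a monomial is spanning, so every monomial of $\Phi_k$ is spanning. The $\bar\beta_q$ are nonzero and involve only local factors. Regard (2) as a Laurent polynomial in the nonlocal factors, with coefficients in the integral domain of Laurent polynomials in the local ones. It then has the same monomials as $\Phi_k$. Hence $\Psi$ has a spanning monomial.

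*Step 3. Find a spanning graph.* Apply the Coordinates Lemma to the factors $p_1,\dots,p_r$ that appear in $\Psi$. Let $S$ index the factors of a spanning monomial. The derivative $(\prod_{j\in S}\partial/\partial p_j)\Psi$ is nonzero, since that monomial survives and distinct surviving monomials remain distinct. The Taylor series of $\Psi$ in the $u_j=p_j-1$ therefore has a monomial divisible by $\prod_{j\in S}u_j$. Giving $u_j$ the support of $p_j$, this monomial is spanning.

A monomial in the $\gamma_j$ that is not spanning produces, under the inverse change of coordinates, only monomials in the $u_j$ that are not spanning. This is because the inverse never enlarges a support. So some spanning monomial $\mu'$ in the $\gamma_j$ has nonzero coefficient in $\omega[\Psi]$. It follows that

$$\mu=\mu'\prod_{q\in T}g_q^{\,s+1}$$

has nonzero coefficient in $[\Phi]$. The supports of the components of $\mu$ each meet $L$, and together they connect $L$ and cover $Y$. Turn the labels in $L$ into inner vertices. The resulting graph $g$ is connected and has support $Y$.

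*Step 4. Recognize the leading variables.* If $\lambda$ is nonempty, call an inner vertex of a graph *heavy* if it belongs to a set $t$ at which there are more than $s$ disjoint copies. If $\lambda$ is empty, call every inner vertex heavy. All $m$ vertices of $L$ are heavy in $g$.

Let $a$ be any atom with base $\lambda$, size at most $s$, and leading variables $L'$. Then

$$[a]=\prod_{x\in L'}(\varepsilon_x+\iota_x)\,[M_a].\tag{3}$$

Suppose that a graph $\Gamma$ arises in (3) from a graph $\nu$ of $[M_a]$. We claim that every heavy vertex of $\Gamma$ comes from $L'$. If $\lambda$ is empty, $\nu$ has no inner vertices and the claim is clear.

Otherwise, let $t$ contain an inner vertex $v$ of $\nu$. At most $|L'|$ disjoint copies at $t$ meet $L'$. The others lie in the component of $\nu$ containing $v$. That component occurs in the expansion of an atom $p$ of $M_a$, and the denominators of $p$ lie in $\mathcal C$. By the Copies Lemma, the total number of disjoint copies is at most

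$$|L'|+\|p\|\le\|a\|\le s.$$

So $v$ is not heavy, and the claim holds.

Now consider an atom with class below $\kappa$ and size at most $s$. If its base is below $\lambda$, the Copies Lemma shows that its graphs have no heavy vertices. If its base is $\lambda$, the claim shows that they have fewer than $m$. A heavy vertex of a component is heavy in the whole graph, so $g$ cannot occur. This proves (b).

Since $\mu$ appears in some $\sigma[M_{a_i}]$, the claim also shows that the heavy vertices of $g$ are exactly those of $L$. Whenever a graph $\nu$ of $[M_{a_i}]$ contributes to the coefficient of $g$ in (3), all $m$ leading variables must therefore become inner vertices, and they must become the heavy ones. Thus $\nu$ contributes exactly when $\sigma\nu=\mu$ for some $\sigma$. The number of such $\sigma$ is then the number $e\ge1$ of sort-preserving permutations of $L$ that fix $\mu$.

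Summing over $\nu$ and $i$, the coefficient of $\mu$ in $[\Phi]$ is $e$ times the coefficient of $g$ in $\sum_ic_i[a_i]$. The former is nonzero, which proves (a). □

**Corollary. Independence.**
Distinct normal forms are linearly independent as functions of the interpretation and the free variables. Equivalently, distinct entries and atoms are algebraically independent.

**Proof:**
A nontrivial linear combination of distinct normal forms is a nonzero Laurent polynomial in entries and atoms. By the Coordinates Lemma its expansion is nonzero. By the Expansion Proposition it does not vanish in every interpretation. □

## 7. SOLUTION PROCEDURE

**Theorem. Completeness.**
Every formula is equivalent to exactly one normal form. Two formulas are equivalent if and only if Rules 1–4 transform one into the other. Two diagram formulas are equivalent if and only if Rules 1–5 transform one into the other.

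**Proof:**
Existence is the Reduction Proposition and uniqueness is the Independence Corollary. Equivalent formulas therefore reduce to the same normal form, and the rules are reversible.

If diagram formulas $F$ and $G$ are equivalent, Rules 1–4 transform $F^h$ into $G^h$. Replace each $h_i$ by $\pi_i$ throughout this derivation. By Rules 1 and 5, its two ends become $F$ and $G$. □

The rules remain sound for integrals over finite measure spaces of positive mass, with measurable tables bounded above and away from zero. An identity that holds on all finite sample spaces therefore holds for such densities as well.

**Theorem. Complexity.**
Normal forms can be computed, and equivalence decided, in polynomial time with an oracle for graph isomorphism. Both can thus be done deterministically in time $2^{(\log\ell)^{O(1)}}$, where $\ell$ is the length of the input. Conversely, graph isomorphism reduces in polynomial time to the equivalence of diagram formulas on a fixed two-node diagram.

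**Proof:**
Reduction never increases size, and every cancellation decreases it. Suppose that a piece at $U$ is identical to a denominator $b$. Then $U$ is connected, and the factors meeting it have supports in $U\cup\operatorname{supp}b$. So $U$ is a connected part of the outer variables left after deleting $\operatorname{supp}b$. There are only polynomially many candidates to compare.

Testing whether two blocks are identical is an isomorphism test for colored directed graphs. Take a vertex for each block, entry and variable, with arcs recording factors, binding and arguments. Color the vertices by symbol, exponent and sort, and give each free variable its own color. This reduces in polynomial time to ordinary graph isomorphism, which is decidable in time $2^{(\log n)^{O(1)}}$ on $n$ vertices (Babai [2016]).

For the converse, use the diagram $1\to2$. Let $H$ be a connected simple graph with at least one edge; isomorphism of such graphs is as hard as the general problem. Take a variable $x_v$ of sort 1 for each vertex and a variable $y_e$ of sort 2 for each edge, and put

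$$F_H=\sum_{x,y}\ \prod_{e=\{v,v'\}}\pi_2(y_e\mid x_v)\,\pi_2(y_e\mid x_{v'}).$$

The denominators of $F_H^h$ have the form $\sum_yh_2(y,x_v)$. No piece is identical to one of them, because each $y_e$ lies in two entries. Thus $F_H^h$ is an atom, and it determines $H$ up to isomorphism. By the Completeness Theorem, $F_H$ and $F_{H'}$ are equivalent exactly when $H$ and $H'$ are isomorphic. □

**Corollary. Checking a Proposed Answer.**
Consider an influence diagram, possibly with hidden nodes, and a formula built from its conditional or interventional probabilities by products, quotients and summations. One can decide in quasipolynomial time whether the formula equals $P\{x_J\mid\mathrm{do}(x_I),x_K\}$ for all finite sample spaces and all positive tables. If it does, Rules 1–5 prove the equality.

**Proof:**
Write each probability in terms of the tables, as in Section 3. The length grows only polynomially. Apply the two preceding theorems. □

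By continuity, a formula that passes this test is also correct for tables containing zeros, provided that the probabilities being compared and used are positive.

The Independence Corollary also decides identities involving addition, subtraction and rational constants, as long as these occur outside all denominators. Expand both sides as linear combinations, reduce each term, and compare coefficients. This covers expected utilities and regression-corrected weighting formulas, although the expansion may take exponential time.

Numerical tests on binary variables cannot replace the procedure. Let node 1 have successors 2 and 3, and define matrices

$$A(x,x')=\sum_y\pi_2(y\mid x)^2\pi_2(y\mid x'),\qquad B(x,x')=\sum_z\pi_3(z\mid x)^2\pi_3(z\mid x').$$

The traces of $AABBAB$ and $AABABB$ are diagram formulas. They agree when node 1 is binary, because a word in two $2\times2$ matrices has the same trace as its reverse. Their normal forms are different oriented cycles, so they disagree on some larger sample space.

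## 8. INFORMATION REQUIRED

Shachter [1985] asked which tables are needed to compute $P\{x_J\mid x_K\}$. The normal form answers this question for every formula, and also determines the least number of summations.

**Theorem. Shortest Formula.**
From a diagram formula $F$ one can compute, in quasipolynomial time, an equivalent diagram formula $F^*$ with the following properties.

(a) $F^*$ depends only on the equivalence class of $F$.

(b) No equivalent diagram formula has fewer summation signs, or fewer entries of any one table.

(c) The table $\pi_i$ appears in $F^*$ if and only if, for some sample spaces, changing $\pi_i$ alone can change the value of $F$.

**Proof:**
Write out the normal form of $F^h$. Call a bound variable $x$ of sort $i$ *idle* if it occurs in just one entry, this entry has the form $h_i(x,c)$, and it is a factor with exponent 1 of the block that binds $x$. Delete every idle variable, together with its summation and entry. Then replace each $h_i$ by $\pi_i$, and call the result $F^*$.

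When the tables $h_i$ are taken to be the $\pi_i$, the normal form has the value of $F$, and the deletions are instances of Rule 5. So $F^*$ is equivalent to $F$. Property (a) follows from uniqueness of the normal form.

Let $G$ be equivalent to $F$. The substitution that produces $G^h$ adds sums $\sum_{x'}h_i(x',c)$, each with an idle variable. During reduction, such a summation and its entry move together or are deleted together, and no other factor acquires $x'$. Each added variable that survives is therefore still idle. Reduction creates no entries or summations, and it ends at the normal form of $F^h$. Every entry and summation of $F^*$ thus comes from a distinct one in $G$. This proves (b).

If the value of $F$ never depends on $\pi_i$, replace each entry of $\pi_i$ by the uniform probability $(\sum_{x'}1)^{-1}$, with $x'$ of sort $i$. The result is equivalent to $F$ and has no entry of $\pi_i$. By (b), neither has $F^*$. The other direction of (c) is immediate. □

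The quantity minimized here is the written formula. The cost of evaluating it still depends on the order of summation.

## 9. CONCLUSIONS

The algebra of conditional expectation and Bayes' Theorem has no hidden identities. Whenever two formulas agree for all sample spaces, the agreement follows from rearranging sums and products, cancelling common factors, and removing barren variables. Carrying out these steps gives a canonical shortest formula, and the only computational obstacle is graph isomorphism. A decision system can therefore check and simplify analytical results before it obtains any quantitative information, regardless of how they were derived.

Two limits should be noted. The results concern identities in a single diagram with unrestricted finite sample spaces. Further hypotheses can change the problem completely, since even the independences implied jointly by two diagrams are undecidable (Li [2024]). We have also excluded explicit addition inside denominators. It brings new identities, such as

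$$2\sum_x\sum_{x'}\frac{h(x)}{h(x)+h(x')}=\Big(\sum_x1\Big)^2,$$

and we leave the decidability of that larger language open.
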